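\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Probability maximizing detection of a switch between\\ two Markov sequences: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observed sequence passes from one known Markov transition density to another at a hidden, geometrically distributed moment $\theta$. Sarnowski and Szajowski found a stopping time $\tau$ that maximizes the probability of $|\theta-\tau|\le d$, and the value of the maximum. We prove their theorem by a telescoping sum, using only Tonelli's theorem and monotone convergence. Their formulas contain likelihood ratios and are obtained as stated whenever these ratios are defined. With the denominators cleared, the formulas are proved for arbitrary transition densities.
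\end{abstract}

\section{Introduction}

The subject of this note is a disorder problem in discrete time. A sequence $X_0,X_1,\ldots$ follows one Markov transition law before a geometrically distributed moment $\theta$ and another from that moment on. An observer, who sees the sequence but not $\theta$, raises one alarm and succeeds if it falls within $d$ steps of $\theta$. The Bayesian study of disorder goes back to Shiryaev \cite{shi61}. The criterion of maximal success probability is due to Bojdecki \cite{boj}, who considered independent observations.

For Markov sequences the problem was solved by Sarnowski and Szajowski \cite[Theorem~1]{ss08}; see also \cite{ss11}. The proof in \cite{ss08} takes ten lemmata. Existence of an optimal rule is deduced from Bojdecki's results and L\'evy's martingale theorem. The payoff is expressed through the posterior probability $\Pi_n$ of $\{\theta\le n\}$. The last $d+2$ observations together with $\Pi_n$ are shown to form a Markov sequence, to which the theory of optimal stopping \cite{shi78} is applied. Ochman-Gozdek, Sarnowski and Szajowski \cite{oss} take the same route for asymmetric tolerances. We know of no other proof of the theorem.

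Most of that work comes from conditioning on the observations, which amounts to dividing by their joint density. This density divides the gain from stopping and the gain from continuing alike, so it does not affect the decision. We therefore omit the division. The gain from stopping can then be read off the model, and optimality follows by summing one inequality over time. No posterior process, martingale theorem or result on optimal stopping is needed.

The ingredients have precedents. Success probabilities are written through likelihood ratios, without a posterior process, by Moustakides \cite{mou} for independent data and zero tolerance, by Tajer and Heydari \cite{th} for independent data and a non-Bayesian window criterion, and by Muravlev, Shiryaev and Zhitlukhin \cite{msz} for fractional Brownian motion with a uniform prior. These papers pass to the no-change measure and then use optimal stopping theory. Backward recursions on unnormalized densities are used in sequential testing, for instance by Novikov \cite{nov}. The telescoping sum is the classical verification argument of dynamic programming (cf.\ \cite{crs,shi78}), and the observation that alarms before time $d+1$ can be postponed is from \cite{ss08}. Our contribution is to show that these elementary devices give the whole theorem. Every step is proved below.

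Section~\ref{sec:form} fixes the model and Section~\ref{sec:sol} contains the proof. In Section~\ref{sec:ex} we recompute the example of \cite{ss08} and correct its conclusion.

\section{Formulation of the problem}\label{sec:form}

Let $\mu$ be a $\sigma$-finite measure on a measurable space $\E$. Let $f^0_y(z)$ and $f^1_y(z)$ be jointly measurable densities, with respect to $\mu$, of a transition from $y$ to $z$. Fix an initial state $x\in\E$. Under $\bP_x$ we have $X_0=x$ and
\[
\bP_x(\theta=j)=p^{j-1}q,\qquad j=1,2,\ldots,\qquad q=1-p\in(0,1).
\]
Given $\theta$, the sequence $(X_n)$ is Markov, and the step from $X_{n-1}$ to $X_n$ has density $f^0$ if $n<\theta$ and $f^1$ if $n\ge\theta$.

We keep the notation of \cite{ss08}: $\ux_{k,n}=(x_k,\ldots,x_n)$ and
\[
L_m(\ux_{k,n})=\prod_{i=k+1}^{n-m}f^0_{x_{i-1}}(x_i)\prod_{i=n-m+1}^{n}f^1_{x_{i-1}}(x_i),\qquad 0\le m\le n-k .
\]
Empty products equal $1$, $0\cdot\infty=0$, and always $x_0=x$. Thus $\uX_{1,n}$ has density $L_m(\ux_{0,n})$ given $\theta=n-m+1$, for $1\le m\le n$. It has density $L_0(\ux_{0,n})$ given any value of $\theta$ greater than $n$.

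For a fixed integer $d\ge0$, the problem is to attain
\begin{equation}\label{problem}
\sup_\tau\ \bP_x(|\theta-\tau|\le d),
\end{equation}
where $\tau$ ranges over the stopping times of the filtration $\sigma(X_0,\ldots,X_n)$. As in \cite{ss08}, the value $\tau=\infty$ is allowed and counts as a failure.

A stopping time is the first $n$ at which $\uX_{1,n}$ lies in some measurable set $B_n\subseteq\E^n$. We may therefore treat it as a function of the path, and treat $\{\tau=n\}$, $\{\tau>n\}$ and their union $\{\tau>n-1\}\times\E$ as subsets of $\E^n$. For $B\subseteq\E^n$ we abbreviate $\int_B w(\ux_{0,n})\,\mu(dx_1)\cdots\mu(dx_n)$ to $\int_B w$, with $\int_{\E^0}w=w(x)$.

\section{Solution of the problem}\label{sec:sol}

For $n\ge d+1$ put
\begin{equation}\label{u}
u_n(\ux_{0,n})=p^n(1-p^d)L_0(\ux_{0,n})+\sum_{m=1}^{d+1}p^{n-m}q\,L_m(\ux_{0,n}).
\end{equation}
An alarm at time $n$ succeeds if $n<\theta\le n+d$, which has probability $p^n(1-p^d)$, or if $\theta=n-m+1$ with $1\le m\le d+1$, which has probability $p^{n-m}q$. Hence, for measurable $B\subseteq\E^n$,
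\begin{equation}\label{gain}
\bP_x(\uX_{1,n}\in B,\ |\theta-n|\le d)=\int_B u_n .
\end{equation}

To describe the gain from continuing, define functions $v_{n,k}(\ux_{0,n})\in[0,\infty]$ for $n\ge d$ by $v_{n,-1}=0$ and
\begin{equation}\label{vk}
v_{n-1,k}=\int_\E\max\{u_n,v_{n,k-1}\}\,\mu(dx_n),\qquad n\ge d+1,\ k\ge0 .
\end{equation}

\begin{lemma}\label{lem:v}
The limits $v_n=\lim_{k\to\infty}v_{n,k}$ exist and satisfy
\begin{equation}\label{v}
v_{n-1}=\int_\E\max\{u_n,v_n\}\,\mu(dx_n)\quad(n\ge d+1),
\qquad
\int_{\E^n}v_n\le\frac{p^{n-d}}{q}\quad(n\ge d).
\end{equation}
\end{lemma}

\begin{proof}
The recursion \eqref{vk} starts from zero and preserves order, so $v_{n,k}$ is nondecreasing in $k$. Monotone convergence gives the equation. By \eqref{gain}, $\int_{\E^j}u_j\le\bP_x(\theta\ge j-d)=p^{j-d-1}$. Bounding the maximum in \eqref{vk} by the sum and iterating, we get
\[
\int_{\E^n}v_{n,k}\le\sum_{j=n+1}^{n+k+1}\int_{\E^j}u_j\le\frac{p^{n-d}}{q}.
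\]
Now let $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:opt}
The supremum \eqref{problem} equals $V=\int_{\E^{d+1}}\max\{u_{d+1},v_{d+1}\}$ and is attained by
\[
\tau_0=\inf\{n\ge d+1:\ u_n(\uX_{0,n})\ge v_n(\uX_{0,n})\}.
\]
\end{lemma}

\begin{proof}
If an alarm at a time $\tau\le d$ succeeds, then $1\le\theta\le2d$, and an alarm at time $d+1$ succeeds too. So it suffices to consider stopping times $\tau\ge d+1$.

For such $\tau$ put $a_n=\int_{\{\tau>n\}}v_n$, $n\ge d$. By \eqref{v}, the $a_n$ are finite, $a_d=V$ and $a_n\to0$. For $n\ge d+1$, the equation in \eqref{v} and Tonelli's theorem give
\[
a_{n-1}=\int_{\{\tau=n\}}\max\{u_n,v_n\}+\int_{\{\tau>n\}}\max\{u_n,v_n\}
\ \ge\ \int_{\{\tau=n\}}u_n+a_n .
\]
For $\tau=\tau_0$ this is an equality, since $u_n\ge v_n$ on $\{\tau_0=n\}$ and $u_n<v_n$ on $\{\tau_0>n\}$. By \eqref{gain},
\[
\bP_x(|\theta-\tau|\le d)=\sum_{n\ge d+1}\int_{\{\tau=n\}}u_n\ \le\ \sum_{n\ge d+1}(a_{n-1}-a_n)=V,
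\]
with equality for $\tau=\tau_0$.
\end{proof}

It remains to cancel a common factor of $u_n$ and $v_n$. The theorem of \cite{ss08} is written in terms of the ratios $L_m/L_0$. For these to be defined we require that
\begin{equation}\label{ac}
f^1_y(z)=0\quad\text{whenever}\quad f^0_y(z)=0,
\end{equation}
and read $0/0$ as $0$. (Theorem~\ref{thm:gen} removes this condition.) Put
\[
g(\ux_{1,d+2})=1-p^d+q\sum_{m=1}^{d+1}\frac{L_m(\ux_{1,d+2})}{p^mL_0(\ux_{1,d+2})},
\]
let $r_{-1}=0$, and for $k\ge0$ let
\begin{equation}\label{r}
r_k(\ux_{1,d+1})=p\int_\E f^0_{x_{d+1}}(x_{d+2})\max\{g(\ux_{1,d+2}),\,r_{k-1}(\ux_{2,d+2})\}\,\mu(dx_{d+2}).
\end{equation}
For $k=0$ the factor $f^0_{x_{d+1}}(x_{d+2})$ cancels the last factor of $L_0$, and the last factor of $L_m$ integrates to one. Thus
\[
r_0(\ux_{1,d+1})=p\Bigl[1-p^d+q\sum_{m=1}^{d+1}\frac{L_{m-1}(\ux_{1,d+1})}{p^mL_0(\ux_{1,d+1})}\Bigr],
\]
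so $(r_k)_{k\ge0}$ is exactly the sequence of \cite{ss08}. Like $v_{n,k}$, it is nondecreasing in $k$. Denote its limit by $r^*$.

\begin{theorem}[Sarnowski and Szajowski]\label{thm:main}
Let the likelihood ratios be defined, in the sense of \eqref{ac}.
\begin{enumerate}
\item[(a)] The supremum \eqref{problem} is attained by
\[
\tau^*=\inf\{n\ge d+1:\ g(\uX_{n-d-1,n})\ge r^*(\uX_{n-d,n})\}.
\]
\item[(b)] With $x_0=x$, the maximal probability is
\[
\bP_x(|\theta-\tau^*|\le d)=p^{d+1}\int_{\E^{d+1}}\max\{g(\ux_{0,d+1}),\,r^*(\ux_{1,d+1})\}\,L_0(\ux_{0,d+1}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $n\ge d+1$ and $0\le m\le d+1$,
\begin{equation}\label{split}
L_m(\ux_{0,n})=L_0(\ux_{0,n-d-1})\,L_m(\ux_{n-d-1,n}),
\end{equation}
and by \eqref{ac} each $L_m$ vanishes where $L_0$ does. Hence \eqref{u} gives the first of the identities
\[
u_n=p^nL_0(\ux_{0,n})\,g(\ux_{n-d-1,n}),\qquad
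v_{n,k}=p^nL_0(\ux_{0,n})\,r_k(\ux_{n-d,n}).
\]
The second is trivial for $k=-1$. It follows for all $k$ by induction, because \eqref{r}, evaluated at $\ux_{n-d-1,n-1}$ and multiplied by $p^{n-1}L_0(\ux_{0,n-1})$, is \eqref{vk}. In the limit, $v_n=p^nL_0(\ux_{0,n})\,r^*(\ux_{n-d,n})$.

The density of $\uX_{1,n}$ is a mixture of the $L_m$, so $L_0(\uX_{0,n})>0$ almost surely. Therefore $\tau^*=\tau_0$ almost surely, and Lemma~\ref{lem:opt} gives (a). Substituting $u_{d+1}$ and $v_{d+1}$ into $V$ gives (b).
\end{proof}

This completes the proof of the theorem of \cite{ss08}. The two lemmata did not use \eqref{ac}, so they also cover transitions that become possible only after the change. One has only to multiply the formulas through by $L_0$. In place of $g$ and $r_k$ take
\begin{align*}
G(\ux_{1,d+2})&=(1-p^d)L_0(\ux_{1,d+2})+q\sum_{m=1}^{d+1}p^{-m}L_m(\ux_{1,d+2}),\\
R_k(\ux_{1,d+1})&=p\int_\E\max\{G(\ux_{1,d+2}),\,f^0_{x_1}(x_2)R_{k-1}(\ux_{2,d+2})\}\,\mu(dx_{d+2}),
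\end{align*}
with $R_{-1}=0$, and let $R^*$ be the limit of the nondecreasing sequence $R_k$.

\begin{theorem}\label{thm:gen}
For arbitrary transition densities $f^0$ and $f^1$, the supremum \eqref{problem} is attained by
\[
\inf\{n\ge d+1:\ G(\uX_{n-d-1,n})\ge f^0_{X_{n-d-1}}(X_{n-d})\,R^*(\uX_{n-d,n})\}
\]
and equals $p^{d+1}\int_{\E^{d+1}}\max\{G(\ux_{0,d+1}),\,f^0_x(x_1)R^*(\ux_{1,d+1})\}$.
\end{theorem}

\begin{proof}
From \eqref{u} and \eqref{split}, and then from \eqref{vk} by induction on $k$,
\[
u_n=p^nL_0(\ux_{0,n-d-1})\,G(\ux_{n-d-1,n}),\qquad
v_{n,k}=p^nL_0(\ux_{0,n-d})\,R_k(\ux_{n-d,n}).
\]
Let $k\to\infty$. For $n=d+1$ we obtain the stated expression for $V$. The inequality $u_n\ge v_n$ is the stated stopping condition multiplied by $p^nL_0(\uX_{0,n-d-1})$. Here $L_0(\uX_{0,n-d-1})$ equals $1$ for $n=d+1$. For $d+1<n\le\tau_0$ it is positive, because it is a factor of $v_{n-1}$ and $v_{n-1}>u_{n-1}\ge0$. So the stated rule is $\tau_0$, and Lemma~\ref{lem:opt} applies.
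\end{proof}

\section{Example}\label{sec:ex}

The example in \cite{ss08} has $d=0$ and $\E=\{0,1\}$. With $\mu$ the counting measure, its transition densities and their ratio $\ell(i,j)=f^1_i(j)/f^0_i(j)$ are
\[
f^0=\begin{pmatrix}0.1&0.9\\0.8&0.2\end{pmatrix},\qquad
f^1=\begin{pmatrix}0.7&0.3\\0.4&0.6\end{pmatrix},\qquad
\ell=\begin{pmatrix}7&1/3\\1/2&3\end{pmatrix}.
\]
Put $\rho=r^*/q$. The rule of Theorem~\ref{thm:main} stops at the first transition $i\to j$ with $\ell(i,j)\ge p\rho(j)$. By \eqref{r}, the vectors $r_k/q$ are obtained by iterating the right-hand side of
\begin{equation}\label{fix}
\rho(i)=\sum_{j=0}^1f^0_i(j)\max\{\ell(i,j),\,p\rho(j)\},\qquad i=0,1 .
\end{equation}
This map is a contraction in the maximum norm, so $\rho$ is the only solution of \eqref{fix} in $\mathbb{R}^2$.

Consider the range singled out in \cite{ss08}, namely $p_3<p<1$ with $p_3=(\sqrt{20625}-15)/136\approx0.946$. We claim that
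\[
\rho(1)=\frac{14p}{25-5p-18p^2},\qquad \rho(0)=0.7+0.9\,p\rho(1).
\]
For this pair, $p\rho(1)$ increases from $3$ to $7$ as $p$ goes from $p_3$ to $1$. Hence $3<p\rho(1)<7$ and $1/2<p\rho(0)<7$, and $\ell(i,j)\ge p\rho(j)$ holds only for $i=j=0$. The system \eqref{fix} then reads $\rho(0)=0.7+0.9p\rho(1)$ and $\rho(1)=0.8p\rho(0)+0.2p\rho(1)$. The pair satisfies both equations, which proves the claim.

Thus for $p>p_3$ the rule $\tau^*$ stops at the first pair of consecutive zeros, and it succeeds with probability $q\rho(x)$. The example in \cite{ss08} also prescribes an alarm after two consecutive ones. That requires $3\ge p\rho(1)$, which fails in this range. The slip does not affect the theorem.

\end{document}
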